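# The Rider Waiting Cost of Withheld Restaurant Data in Meal Delivery with Patient Customers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A meal delivery platform learns how many meals are ready either because the restaurant tells it or because a rider arrives too early and waits. We determine how much rider waiting it takes to replace information that the restaurant withholds. The kitchen is an M/M/1 queue with unit order rate, riders are in unlimited supply and have a fixed travel time $\tau$, and ready meals may wait $T$ on average. Disclosure is measured by mutual information, and all causal randomized policies are allowed. Let $T\to\infty$ with $\tau=o(T)$. Riders need not wait if the disclosure rate exceeds $\kappa/T^2$ by a fixed factor, where $\kappa\approx3.787$. If a fixed fraction $\eta\in(0,1]$ of this rate is withheld, the least mean rider waiting time is within universal constant factors of
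$$\frac{\eta}{\ell\,T^2}\Big(1+\frac{\tau}{\log(1+\ell)}\Big),\qquad \ell=\log\frac e\eta .$$
If $\tau$ is bounded and we then let $\eta\downarrow0$, the exact leading term is $\kappa\eta/(2\ell T^2)$. The same laws hold when the platform knows every order time, provided the mean preparation time is much larger than $T$.

## I. INTRODUCTION

### A. Background

Time that a rider spends standing in a restaurant has to be made up on the road. Weng and Yu [1] therefore treat dispatch as a labor-rights problem: minimize the waiting of riders subject to a limit on the delay of orders. In their model only the restaurant sees how many meals are ready, and it reveals this number above a threshold. They optimize within a parametric family of dispatch rules and show how to improve a given rule when the threshold is lowered.

They leave open the trade-off over general randomized policies, and how it depends on the volume of information that the restaurant provides. We answer this question, up to universal constants, for patient customers and an unlimited rider supply. Near the critical volume, and for bounded travel times, we also find the exact constant.

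### B. Related work

Gallager [2] studied the information needed to describe Poisson arrival times within a given mean delay. Coleman, Kiyavash and Subramanian [3] treated a queueing distortion. Li, Khisti and Mahajan [4] found the least information that a buffer must leak about an i.i.d. input. Guo and Kostina [5] solved a causal coding problem for the Wiener process. In these works the receiver learns nothing from its own errors. Our policy with zero rider waiting is a continuous-time relative of the construction in [4], and we regard it as background for the main result.

At the other extreme, Paes Leme, Sivan, Teng and Worah [6] track a random walk using only the feedback from overshooting it. Their $\epsilon^{2/3}$ pricing law is, up to logarithms, the analogue of our case $\eta=1$, $\tau=0$. Costly side information also appears in block source coding [7]. To our knowledge, the causal trade-off between disclosed information and delayed overshoot feedback has not been determined before.

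### C. Riders as a source of information

A waiting rider tells the platform that no meal is ready, and hence exactly how many have been completed. A platform that receives too little data must obtain this knowledge by making riders wait. The difficulty is that the two sources interact. Messages can steer the system so that waits are rare and highly informative. They can also reduce the number of riders who are caught in a wait.

### D. Contributions

All three results concern the regime described in the abstract.

- **The price of withheld data.** We determine the optimal rider waiting time up to universal constants, jointly in the patience, the travel time and the withheld fraction (Theorem 4).
- **Algorithms that attain it.** One uses no data. The other combines partial disclosure with rare, deliberately small waits (Theorems 1 and 2).
- **A converse for all causal policies.** We prove an information inequality that remains valid when a wait reveals the state. We combine it with a bound on how often a Poisson process can approach an arbitrary curve without crossing it (Theorem 3).

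## II. MODEL SETTING

### A. Model of a Meal-Delivery Process

As in [1], orders arrive in a Poisson process of rate 1. They are prepared one at a time, with exponential service times of rate $\mu>1$. The kitchen starts in steady state.

Let $D(t)$ count the meals completed in $(0,t]$, and let $R(t)$ count the riders who have reached the restaurant by time $t$. Put $Q=D-R$, so that $Q^+$ meals and $Q^-$ riders are waiting.

We depart from [1] in two ways. A rider dispatched at time $t$ arrives at $t+\tau$, where $\tau\ge0$. Also, the dispatch rate is not capped, so our lower bounds hold under any cap. Following Little's law, we define the mean waiting times of ready orders and of riders by
$$T_o=\limsup_{t\to\infty}\frac1t\,\mathbb E\!\int_0^tQ^+,\qquad T_r=\limsup_{t\to\infty}\frac1t\,\mathbb E\!\int_0^tQ^- .$$

### B. Information Disclosure and Dispatch

**1) Information disclosure.** The restaurant picks a mesh $h>0$. At each time $jh$, $j\ge1$, it sends a message from a countable alphabet. The message has a law $p_j$ that may depend on the whole history. Private randomization is covered by taking $p_j$ to be the conditional law given the history.

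Let $\hat p_j$ be the conditional law of the message given the platform's earlier observations. With natural logarithms, define
$$\mathcal I(t,t']=\sum_{t<jh\le t'}\mathrm{KL}(p_j\|\hat p_j),\qquad I=\limsup_{t\to\infty}\frac{\mathbb E\,\mathcal I(0,t]}{t}.$$
The *disclosure rate* $I$ is the conditional mutual information between messages and history per unit time. It is at most the entropy rate of the messages. For every law $\tilde p_j$ known to the platform,
$$\mathbb E\,\mathrm{KL}(p_j\|\hat p_j)\le \mathbb E\,\mathrm{KL}(p_j\|\tilde p_j).\tag{1}$$
By convexity, the right side only grows if $p_j$ is also conditioned on earlier private randomness.

**2) Dispatch process.** Dispatches at time $t$ are a measurable function of a shared random seed, the messages up to time $t$, and the path of $Q^-$ before $t$. Every observation path must give finitely many dispatches in bounded time, and the closed loop must be well defined. A *policy* consists of a disclosure rule and a dispatch rule.

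The platform cannot tell $Q=0$ from $Q>0$ for free. The zero-buffer rule of [1] uses this distinction, which here counts as disclosure.

We consider two settings.

- In the *basic setting*, the history $\mathcal F_t$ consists of the seed, the messages, $D$ and $R$.
- In the *order-log setting*, both parties also know the initial kitchen queue and all order times, including future ones.

In both settings there is an $\mathcal F_t$-Poisson process $S$ of rate $\nu$ such that $D$ jumps with $S$ unless the kitchen is *idle*. In the order-log setting, $S$ is the service clock, $\nu=\mu$, and idle means empty. In the basic setting, Burke's theorem [8] lets us take $S=D$ and $\nu=1$, and no time is called idle.

**Assumption 1.** We consider a sequence of systems with $T\to\infty$ and $\tau/T\to0$. In the order-log setting we also require $(\mu-1)T\to0$.

"Eventually" refers to this sequence. The letters $c,C$ denote positive universal constants that may change from line to line.

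## III. THE DISCLOSURE-CONSTRAINED DISPATCH PROBLEM AND ANALYSIS

### A. Problem Formulation

Let $a_1\approx-2.338$ be the largest zero of the Airy function $\mathrm{Ai}$, and put $\kappa=(2|a_1|/3)^3$. For fixed $\eta\le1$, we study
$$W^*=\inf\big\{T_r:\ T_o\le T,\ \ I\le(1-\eta)\kappa/T^2\big\},\tag{2}$$
where the infimum is over all policies. For $\eta\in(0,1]$ we write $\ell=\log(e/\eta)$.

### B. Model Analysis

The proofs of all lemmas and theorems are in the appendix.

**1) Decoupling.** If messages carry no information, riders follow a fixed schedule until the platform can react to a wait.

**Lemma 1.** Let $\alpha\le\sigma$ be bounded stopping times. Let $\mathbb P'$ be the law of the system in which each message after $\alpha$ is drawn from $\hat p_j$, using an independent uniform variable.

(i) For every integrable $\mathcal F_\sigma$-measurable $\Xi$,
$$\mathbb E\big[\mathcal I(\alpha,\sigma]\mid\mathcal F_\alpha\big]\ge \mathbb E[\Xi\mid\mathcal F_\alpha]-\log\mathbb E'[e^{\Xi}\mid\mathcal F_\alpha].$$

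(ii) Under $\mathbb P'$, condition on $\mathcal F_\alpha$ and on the uniform variables. Then $S$ is still Poisson after $\alpha$. Moreover, $R$ equals a deterministic step function on $[\alpha,\omega+\tau]$, where $\omega=\inf\{t\ge\alpha:Q(t)<0\}$.

**2) Fixed schedules.** In the next two lemmas, $S$ is Poisson with rate $\nu\in[1,2]$, $b$ is any deterministic integer-valued step function, and $q=S-b$.

**Lemma 2.** Let $(\lambda_n)_{n\in\mathbb Z}$ be nondecreasing with $\log\lambda_n$ bounded, and let $v=\sup\lambda_n-\inf\lambda_n$. Fix $s>0$ and $K\ge1$. Put $Z_t=1$ for $t\le s$, and for $t>s$ put
$$\log Z_t=\int_{(s,t]}\log\lambda_{q(r-)+1}\,dS(r)-\nu\int_s^t(\lambda_{q(r)}-1)\,dr .$$
Then $\mathbb EZ_\sigma\le1+Kv\sqrt{\nu s}$ for every stopping time $\sigma\le Ks$.

Call $[kL,(k+1)L)$ *round* $k$. Let $N(L,d)$ count the rounds $k\ge1$ such that $q\ge0$ on $[0,(k-1)L)$ and $q<d$ somewhere in round $k$.

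**Lemma 3.** For every $b$, every $y\in\{1,2,4,\dots\}$ and every integer $z\ge1$,
$$\mathbb E\exp\big(cN(y^2,zy)/z^2\big)\le2 .$$

Thus no schedule can come close to making a rider wait many times without actually doing so.

**3) Airy rates.** Let $\psi(x)=\mathrm{Ai}(\kappa^{1/3}(x-\frac32))$. Then $\psi(0)=0$, $\psi>0$ on $(0,\infty)$, and $\psi''=\kappa(x-\frac32)\psi$. The function $u=-2\psi'/\psi$ satisfies
$$u'-\tfrac12u^2=3\kappa-2\kappa x,\qquad u'=2\kappa\,\psi^{-2}\!\int_x^\infty\psi^2>0 .$$
Standard asymptotics [9] give $u\sim-2/x$ at zero. At infinity they give $u\sim2\sqrt{\kappa x}$ and $u'=O(x^{-1/2})$.

Fix a small universal $\epsilon_0$. For $0<\epsilon\le\epsilon_0$, put $u_\epsilon(x)=u(\epsilon+\min(x^+,\epsilon^{-2}))$. Then $|u_\epsilon|\le C/\epsilon$, and for almost every $x\ge0$,
$$3\kappa-2\kappa x-C\epsilon\le u_\epsilon'-\tfrac12u_\epsilon^2\le3\kappa-2\kappa\min(x,\epsilon^{-2}).\tag{3}$$
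For a scale $H>0$, define
$$\lambda_n=\exp\big(u_\epsilon(n/H)/H\big),\qquad \Gamma(n)=\log\lambda_{n+1}-\lambda_n+1.\tag{4}$$
Taylor expansion gives, uniformly in $n$,
$$\Gamma(n)=\frac1H\int_{n/H}^{(n+1)/H}\big(u_\epsilon'-\tfrac12u_\epsilon^2\big)+O_\epsilon(H^{-3}).$$
Hence, for fixed $\epsilon$ and large $H$,
$$H^2\,\Gamma(n)\ge3\kappa-C\epsilon-2\kappa n/H\quad(n\ge0),\qquad v\le \frac{C}{\epsilon H}.\tag{5}$$
These rates serve in both the algorithm and the converse.

## IV. LABOR-RIGHT PROTECTING ALGORITHMS

Put $\Delta=\tau+1$. Both algorithms send riders in batches $\Delta$ apart, so each batch arrives before the next one leaves.

Both run in *cycles*. A cycle starts with $Q=0$ and no rider on the road. Once a rider has to wait, dispatch stops and messages are blank. The next cycle starts when the last waiting rider leaves. All counts below restart with each cycle.

### A. Dispatch without Restaurant Data

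**Algorithm 1.** The input is $H$. For $k=1,2,\dots$, at time $k\Delta-\tau$ into the cycle, raise the number of riders sent to $\lceil k\Delta(1+1/H)-H\rceil^+$.

**Theorem 1.** Under Assumption 1, Algorithm 1 with $H=T/2$ eventually has $I=0$, $T_o\le T$ and $T_r\le C(1+\tau)/T^2$.

### B. Dispatch with Partial Restaurant Data

**Algorithm 2.** The inputs are $H$, $\epsilon$ and $z\ge1$, and the mesh is $\Delta$. Put
$$n_0=1+\lfloor(\tau-z\sqrt\tau)^+\rfloor,\qquad d_0=\max(1,\lfloor\sqrt\tau/z\rfloor).$$

- The restaurant privately generates *requests*, counted by $Y$, and tracks $X=\lfloor H\rfloor+D-Y$. Requests occur at the rate $\lambda_X$ of (4) until $X$ first hits $-1$ (the first phase). Afterwards they occur at rate $1+1/H$ (the second phase).
- Each message contains the number of new requests and an integer $J\ge0$. If $-X<n_0$, then $J$ is independent noise with $\mathbb P(J=j)=2^{-j-1}$. Otherwise $J=\lceil(-X-n_0)/d_0\rceil$, and we call the message a *probe*.
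- The platform raises the number of riders sent to $Y-\lfloor H\rfloor-d_0J$, if this is an increase.

**Theorem 2.** Suppose Assumption 1 holds.

(i) If $\eta<0$, then eventually $W^*=0$.

(ii) There are universal $w_0,C_0>0$ with the following property. For fixed $w\in(0,w_0)$ and $z\ge1$, one can choose $\epsilon$ and $H$ so that Algorithm 2 eventually has $T_o\le T$ and
$$T^2I\le\kappa-w\big(2\log(1/w)-e^{C_0z^2}\big)+o(1),$$
$$T^2T_r\le(w+o(1))\max(1,\tau/z^2).$$

The idea is that waits occur at rate $w/T^2$, and each one replaces about $2\log(1/w)$ nats of disclosure. An ordinary batch that overshoots leaves about $\sqrt\tau$ riders waiting. A probe is placed $z$ standard deviations into the tail. It rarely causes a wait, but when it does, only about $\max(1,\sqrt\tau/z)$ riders are affected. The noise in $J$ hides the times of the probes, which keeps their information cost low.

## V. OBLIGATIONS OF DIFFERENT STAKEHOLDERS

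No policy does substantially better than these two algorithms.

**Theorem 3 (Dilemma between restaurants and riders).** Suppose Assumption 1 holds and fix $\eta\in(0,1]$. Then
$$\liminf T^2W^*\ge\frac{\kappa\eta}{2\ell+C\log(1+\ell)},$$
and eventually
$$T^2W^*\ge\frac{c\,\eta\,\tau}{\ell\log(1+\ell)} .$$

Together, the three theorems give the main result.

**Theorem 4 (Price of withheld data).** There are universal $c,C>0$ such that, under Assumption 1 and for each fixed $\eta\in(0,1]$, eventually
$$c\,\frac{\eta}{\ell T^2}\Big(1+\frac{\tau}{\log(1+\ell)}\Big)\le W^*\le C\,\frac{\eta}{\ell T^2}\Big(1+\frac{\tau}{\log(1+\ell)}\Big).$$
If $\tau$ is bounded along the sequence, then both $\liminf T^2W^*$ and $\limsup T^2W^*$ are asymptotic to $\kappa\eta/(2\ell)$ as $\eta\downarrow0$.

Each stakeholder controls one variable in this formula. The restaurant controls $\eta$, and any fixed positive deficit forces riders to wait. Customers control $T$, and the cost of a given relative deficit falls as $T^{-2}$. The platform controls $\tau$ by positioning riders, and the cost grows linearly in $\tau$. When the preparation time is much larger than $T$, the platform's own order log is no substitute for restaurant data.

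## VI. NUMERICAL CASE

The following numbers evaluate the limiting formulas. They are not guarantees at finite $T$.

At $T=20$, the critical rate $\kappa/T^2$ is about $0.0095$ nats per order, or one bit per 73 orders. For bounded $\tau$, the leading term in Theorem 4 prices each withheld nat at $1/(2\ell)$ units of rider time. This is about $0.089$ at $\eta=10^{-2}$ and $0.049$ at $\eta=10^{-4}$.

## VII. CONCLUSIONS

For patient customers, we determined the rate at which rider waiting substitutes for restaurant data, over all causal policies. The answer is sharp up to universal constants, and exact near the critical disclosure rate when travel times are bounded. Exact constants at intermediate $\eta$, general preparation times, and matching algorithms under a dispatch cap remain open.

## APPENDIX

We use three standard facts.

- **(F1)** Every atom of a Poisson law with mean $a$ is at most $a^{-1/2}$.
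- **(F2)** If an integer variable $\xi$ has a log-concave mass function, then the law of $\xi-j$ given $\xi\ge j$ is stochastically nonincreasing in $j$. This applies to Poisson variables, their negatives, and differences of independent Poisson variables.
- **(F3)** A point process with intensity $\lambda(t)$ has relative entropy $\mathbb E\int\phi(\lambda(t))\,dt$ with respect to the unit Poisson process. Here $\phi(a)=a\log a-a+1\le(a-1)^2$. This follows from the likelihood formula in [11].

### A. Proof of Lemma 1

Given $\mathcal F_\alpha$, the likelihood ratio $d\mathbb P/d\mathbb P'$ on $\mathcal F_\sigma$ is the product of $p_j/\hat p_j$, evaluated at the messages with $\alpha<jh\le\sigma$. Whether $j$ enters this product is decided before message $j$ is drawn. The conditional relative entropy is therefore $\mathbb E[\mathcal I(\alpha,\sigma]\mid\mathcal F_\alpha]$. Part (i) is now the Donsker–Varadhan inequality [10].

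For (ii), run the platform's rule and the laws $\hat p_j$ on the fictitious observation that no rider waits after $\alpha$. The resulting schedule depends only on $\mathcal F_\alpha$ and the uniform variables. These are independent of the later increments of $S$. The real and fictitious observations agree before $\omega$. Hence the dispatches agree up to $\omega$, and the arrivals agree up to $\omega+\tau$. ∎

### B. Proof of Lemma 2

For $t\ge s$, let $\zeta_n(t)=\mathbb E[Z_t;S(t)=n]$, with $\zeta_{-1}=0$. Between the jumps of $b$, the forward equation reads
$$\zeta_n'=\nu\lambda_{n-b(t)}(\zeta_{n-1}-\zeta_n).$$
By (F1), $\zeta_n(s)\le(\nu s)^{-1/2}$. Induction on $n$ extends this bound to all $t\ge s$.

The drift of $Z$ is $\nu Z_t(\lambda_{q(t)+1}-\lambda_{q(t)})\ge0$, so $Z$ is a submartingale. Therefore
$$\mathbb EZ_\sigma\le1+\nu\int_s^{Ks}\sum_n\zeta_n(t)\big(\lambda_{n+1-b(t)}-\lambda_{n-b(t)}\big)\,dt\le1+Kv\sqrt{\nu s}.\qquad∎$$

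### C. Proof of Lemma 3

First count only rounds inside $[0,4^M)$, and write $A(L,d)=\mathbb EN(L,d)$. For an integer $g\ge1$ with $gL$ dividing $4^M$,
$$A(L,0)\le2,\qquad A(L,d)\le g-1+gA(gL,d).\tag{6}$$
The first bound holds because, for a counted $k$, the first negative value of $q$ falls in round $k-1$ or $k$. The second holds because a counted round $k\ge g$ lies in a counted round of length $gL$.

Let $L=y^2$. Write the minimum of $q$ over round $k$ as $\xi-n_k-1$, where $\xi$ is the increment of $S$ over round $k-1$. Then $\xi$ is independent of the pair consisting of $n_k$ and the event $E_k=\{q\ge0\text{ on }[0,(k-1)L)\}$. Let $f$ and $F$ be the mass and distribution functions of $\xi$. For integer $d$,
$$A(L,d)=\sum_k\mathbb E\big[\mathbf 1_{E_k}F(n_k+d)\big].\tag{7}$$

We claim that there are universal $y_0,C_1$ such that, for $y\ge y_0$ and all integers $n$,
$$F(n+y)\le C_1F(n)+\tfrac18F(n+2y).\tag{8}$$
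If $n+2y\le\nu y^2-5y$, then every $0\le j\le n+y$ satisfies
$$\frac{f(j)}{f(j+y)}\le\Big(1-\frac5{\nu y}\Big)^y\le e^{-5/2}<\frac18 .$$
Otherwise $n>\nu y^2-7y$, and $F(n)\ge1/C_1$ by the central limit theorem. This proves (8).

Put $A_j=A(4^j,2^j)$. For $2^j\ge y_0$ and $j<M$, relations (6)–(8) give
$$A_j\le2C_1+\tfrac18(3+4A_{j+1}).$$
Since $A_M=0$, downward induction yields $A_j\le4C_1+1$. Now apply (6) with $g=4^i$, where $i$ is least with $2^i\ge\max(z,y_0)$, and let $M\to\infty$. We obtain $\mathbb EN(y^2,zy)\le Cz^2$ for every $b$.

At the end of any round the process restarts with another deterministic schedule. The conditional mean of the remaining count is thus at most $1+Cz^2$. Repeated use of Markov's inequality, as in Khasminskii's lemma, gives
$$\mathbb P\big(N\ge i\lceil2+2Cz^2\rceil\big)\le2^{-i}\qquad(i\ge1).$$
The exponential moment follows. ∎

### D. Proof of Theorem 1

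Cycles are i.i.d. Put $\delta=\Delta/H$ and $X_k=H+D(k\Delta)-k(\Delta+\delta)$. While dispatch continues, $Q(k\Delta)\le X_k$. The first wait occurs at batch $M=\min\{k:X_k<0\}$. Wald's identity gives $\Delta\,\mathbb EM\ge H^2$.

The conditional mean of $X_{k+1}^2-X_k^2$ is $-2\delta X_k+\delta^2+\Delta$. Hence
$$\mathbb E\sum_{k<M}X_k\le\frac{H^2+(\delta^2+\Delta)\,\mathbb EM}{2\delta}\le(H+\delta/2)\,\mathbb EM .$$
Completions between batches add $\Delta/2$ to the mean backlog. So eventually $T_o\le H+\Delta\le T$.

Given the past, the number of riders who wait has the law of $n-\xi$ given $\xi<n$. Here $\xi$ is Poisson with mean $\Delta$, and $n\le n_1=\lceil\Delta+\delta\rceil$. By (F2), its second moment is at most
$$\frac{\mathbb E(n_1-\xi)^2}{\mathbb P(\xi<n_1)}\le C\Delta .$$
A group of $j$ waiting riders waits $j(j+1)/2$ in total, in expectation. Therefore $T_r\le C\Delta/H^2$. ∎

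### E. Proof of Theorem 2

We bound disclosure by (1). The reference law makes requests a unit Poisson process and makes $J$ independent noise. By (F3), requests then cost at most $\phi(\text{request rate})$ per unit time. A probe costs a further $(J+1)\log2$.

**1) Part (i).** Let $X=D-Y$, and generate requests at rate $\lambda^0_X$, where
$$\lambda^0_n=\frac{\psi(n/H)^2}{\psi((n+1)/H)^2}.$$
Report them every $\Delta$ time units, and send one rider per request. Since $\lambda_0^0=0$, we have $X\ge0$ and no rider waits.

The chain $X$ has stationary law $\pi_n\propto\psi((n+1)/H)^2$. Its law at every time is at most $\pi/\pi_0$, so expected time averages converge to stationary means. With $\bar x=\int x\psi^2/\int\psi^2$, we get $T_o\le(\bar x+o(1))H+2\Delta$. We may therefore take $H=(1-o(1))T/\bar x$ and have $T_o\le T$.

At $x=(n+1)/H$ we have $H|\lambda_n^0-1|\le Ce^{C\sqrt x}/x$. Dominated convergence and integration by parts give
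$$H^2\sum_n\pi_n\phi(\lambda_n^0)\to\frac{2\int\psi'^2}{\int\psi^2}=3\kappa-2\kappa\bar x .$$
Thus $\limsup T^2I\le\kappa(3\bar x^2-2\bar x^3)\le\kappa$, which proves (i).

For (ii), fix $\epsilon$ and $z$, and let $H$ be of order $T$. The estimates below are uniform in the position of the cycle's start within the mesh.

**2) The first phase.** Here $X\ge0$, so no rider waits. Put $\pi_{-1}=1$ and $\pi_n=1/(\lambda_0\cdots\lambda_n)$. The Green function of the birth–death chain shows that the expected time spent at $n$ is
$$\pi_n\sum_{k=-1}^{\min(n,\lfloor H\rfloor)-1}\frac1{\pi_k}.$$
Divided by $H$, this converges, with exponential domination in $x=n/H$, to
$$G(x)=e^{-U(x)}\int_0^{x\wedge1}e^{U},\qquad U(x)=\int_0^xu_\epsilon .$$
Put $g_0=\int G$, $g_1=\int xG$ and $g_2=\frac12\int Gu_\epsilon^2$. The phase has expected duration $(g_0+o(1))H^2$. The expected integral of $X$ is $(g_1+o(1))H^3$, and the expected disclosure is at most $g_2+o(1)$.

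For $x\le\epsilon^{-2}$,
$$G(x)=\psi(x+\epsilon)^2\int_0^{x\wedge1}\psi(t+\epsilon)^{-2}\,dt,$$
and beyond $\epsilon^{-2}$ we have $u_\epsilon\ge1$. Since $\psi(t)\asymp t$ on $(0,2]$, it follows that $G\le Ce^{-x}/\epsilon$ everywhere and $G\ge c/\epsilon$ on $[1,2]$. Hence $g_0$ and $g_1$ are of order $1/\epsilon$. Also $U(1)=-2\log(1/\epsilon)+O(1)$.

We have $G'=-u_\epsilon G+\mathbf 1_{x<1}$ and $G(0)=0$. Integration by parts and (3) give
$$g_2=\int G\big(u_\epsilon'-\tfrac12u_\epsilon^2\big)+U(1)\le3\kappa g_0-2\kappa g_1-2\log(1/\epsilon)+C.\tag{9}$$

**3) Waiting riders.** At a message time, the platform's target exceeds $D$ by $n=-X-d_0J\le n_0$. Let $\xi$ be the number of completions in the next $\tau$ time units. Riders wait exactly when $\xi<n$, and then $n-\xi$ of them do.

If $n_0=1$, exactly one rider waits. Otherwise, successive probabilities of $n-\xi$ have ratio at most $(n_0-1)/\tau\le1-z/\sqrt\tau$. In both cases the number who wait is dominated by a geometric variable on $\{1,2,\dots\}$ with mean $\max(1,\sqrt\tau/z)$. The expected total waiting in a cycle is therefore at most $\max(1,\tau/z^2)$.

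At a probe, $n_0-d_0<n\le n_0$, which implies $n>(\tau-2z\sqrt\tau)^+$. A probe thus causes a wait with conditional probability at least $p=e^{-Cz^2}$. If $\tau\le36z^2$, this follows from $\mathbb P(\xi=0)=e^{-\tau}$. Otherwise, Stirling's formula gives each integer in $[\tau-3z\sqrt\tau,\tau-2z\sqrt\tau]$ probability at least $c\tau^{-1/2}e^{-9z^2}$.

**4) The second phase.** Continue the walk $X$ forever. Let $V_i=-X-n_0\ge0$ at the $i$th probe, and let $M$ index the first probe with $\xi<n$. The real phase ends no later than the message time following probe $M$.

Between message times, the steps of $-X$ are differences of independent Poisson variables. They have second moment at most $C\Delta$ and are nonnegative with probability at least $1/2$. By (F2), the excess of $-X$ on entering $[n_0,\infty)$ has second moment at most $C\Delta$. Between consecutive message times that are both probes, $V_i$ changes by one step. It follows that $\|V_i\|_2\le Ci\sqrt\Delta$.

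Since $\mathbb P(M>i)\le(1-p)^i$, the Cauchy–Schwarz inequality gives
$$\mathbb E\sum_{i\le M+1}V_i\le C\sqrt\Delta/p^2.\tag{10}$$
At probe $i$ we have $J\le V_i/d_0+1$, and $\sqrt\Delta/d_0\le Cz$. The expected sum of $J+1$ over the probes of a cycle is thus at most $e^{Cz^2}$.

The process $-X(t)-t/H$ is a martingale. At message times up to the one following probe $M$, we have $-X\le n_0+\sum_{i\le M+1}V_i$. By optional stopping and (10), the phase has expected duration $O_z(H\Delta)=o(H^2)$. Its requests therefore cost $o(1)$.

The drift of $(X^+)^2$ is at most $3-2X^+/H$. So the expected integral of $X^+$ over the phase is at most $3H/2$ times the expected duration, which is $o(H^3)$.

**5) Conclusion.** The backlog $Q$ exceeds $X$ by at most the requests of the last $2\Delta$ time units plus $d_0J$, where $J$ belongs to the latest batch to have arrived. Since $d_0\le\Delta=o(H)$, these terms contribute $o(H^3)$ per cycle.

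First-phase durations are i.i.d., so cycles start at a long-run rate of at most $1/((g_0+o(1))H^2)$. Put $\bar x=g_1/g_0$ and $w=\bar x^2/g_0$. Then $w\asymp\epsilon$. It is continuous in $\epsilon$, so it takes every small positive value.

Choose $H=(1-o(1))T/\bar x$ so that $T_o\le T$. Step 3 gives the bound on $T_r$. By (9) and Step 4,
$$T^2I\le w\big(g_2+e^{Cz^2}\big)+o(1)\le\kappa(3\bar x^2-2\bar x^3)-w\big(2\log(1/w)-e^{C_0z^2}\big)+o(1).$$
Finally, $3\bar x^2-2\bar x^3\le1$. ∎

### F. Proof of Theorem 3

Take feasible policies for (2) along an arbitrary subsequence, and put $s=T^2$. For each policy, let $\langle\cdot\rangle$ denote the long-run average over a starting time $a$. We take it along horizons on which the finitely many averages below converge. We also pass to a subsequence of systems on which these averages converge.

**1) Preliminaries.** The kitchen is idle somewhere in $[a,a+2s)$ with probability $o(1)$. Indeed, in the order-log setting its queue length at time $a$ has atoms of size at most $\mu-1$. Idling requires this length to be at most the largest excess of service ticks over new orders in the interval. That excess is independent of the length and has mean at most $2(\mu-1)s+CT$. Assumption 1 now gives the claim.

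If $Q<0$ at a stopping time, then $t$ units later $Q^-$ has conditional mean at least $e^{-\nu t}$. If $Q\le-r$, that mean is at least $r-\nu t$. Integrating in $t$ and averaging over $a$ gives, for $l,t_0,r>0$,
$$\Big\langle\mathbb P\big(\min_{[a,a+l)}Q<0\big)\Big\rangle\le\frac{\nu(l+t_0)T_r}{1-e^{-\nu t_0}},\tag{11}$$
$$\Big\langle\mathbb P\big(\min_{[a,a+l)}Q\le-r\big)\Big\rangle\le\frac{2\nu(l+r)T_r}{r^2}.\tag{12}$$

**2) The information budget.** Fix levels $m=m(T)\ge0$. Call a time *low* if $Q<m$ or the kitchen is idle. Let $\rho_a$ be the first low time in $[a,a+s)$, or $a+s$ if there is none. Put
$$\beta=\lim\big\langle\mathbb P(\rho_a<a+s)\big\rangle,\qquad\gamma=\lim\big\langle\mathbb E\,\mathcal I(\rho_a,a+s]\big\rangle .$$

**Lemma 4.** We have $\beta\ge\kappa\eta/(2\ell+C\log(1+\ell))$ and $\gamma\le C\ell\beta$.

*Proof.* Fix $\epsilon\le\epsilon_0$ and an integer $K\ge1$. Cut time into blocks of length $s$, with a uniformly random offset.

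Group the first $n$ blocks into *runs*. A run starts at a block boundary $\alpha$. It stops at the time $\sigma$ that is the earliest of the first low time, $\alpha+Ks$, and the horizon. If a low time stops it early, the next run starts at the end of the block containing that time. Otherwise the next run starts at $\sigma$. The number of runs is at most $n/K+1$ plus the number of blocks with a low time.

In each run, form the weight $Z$ of Lemma 2. Use the rates (4) with $H=T$, measure time from $\alpha$, and put $Q$ in place of $q$. Before $\sigma$ there is neither waiting nor idling. By Lemma 1(ii), Lemma 2 and (5),
$$\mathbb E'[Z_\sigma\mid\mathcal F_\alpha]\le CK/\epsilon .$$
Under $\mathbb P$, the process $S$ has intensity $\nu$. Lemma 1(i) with $\Xi=\log Z_\sigma$ therefore gives, conditionally on $\mathcal F_\alpha$,
$$\mathbb E\,\mathcal I(\alpha,\sigma]\ge\nu\,\mathbb E\int_{\alpha+s}^{\sigma\vee(\alpha+s)}\Gamma(Q(t))\,dt-\log(CK/\epsilon).$$

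These integrals omit at most $2s$ time per run, and $Q\ge0$ on their ranges. The intervals $(\alpha,\sigma]$ are disjoint from the intervals $(\rho_a,a+s]$ of the blocks. Sum over runs, use (5), divide by $n$, and pass to the limits. Since $T_o\le T$ and $\nu\to1$,
$$(1-\eta)\kappa\ge\gamma+(3\kappa-C\epsilon)-2\kappa-(\beta+1/K)\big(C+\log(K/\epsilon)\big).$$

If $\beta=0$, letting $K\to\infty$ and then $\epsilon\to0$ gives a contradiction. So put $B=\log(e/\beta)$, $\epsilon=\epsilon_0\beta$ and $K=\lceil B/\beta\rceil$. Then
$$\kappa\eta+\gamma\le\beta(2B+\log B+C).\tag{13}$$
The right side is at most $C\sqrt\beta$, so $B\le C\ell$. Now (13) gives $\beta\ge c\eta/\ell$, and hence $B\le\ell+\log\ell+C$. Substituting this in (13) proves both claims. ∎

Take $m=0$. By (11) with $l=s$ and $t_0=T$, we have $\beta\le\liminf T^2T_r$. This proves the first bound of Theorem 3. It also proves the second bound when $\tau<2$.

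For the rest, we may assume $\tau\ge2$ and $T_r\le\tau/T^2$. We now take $m=T^{3/4}$.

**3) Low times come with waits.** Let $\Omega_a$ be the event that $[a,a+2s)$ contains no waiting or idling, but $Q<m$ somewhere in $[a+s,a+2s)$. Apply Lemma 1 with $\alpha=a$.

For a fixed schedule, the minimum of $q$ over $[a+s,a+2s)$ is a Poisson variable of mean $\nu s$ plus an independent variable. On $\Omega_a$ this minimum lies in $[0,m)$. By (F1), $\mathbb P'(\Omega_a\mid\mathcal F_a)\le(m+1)/T$. Taking $\Xi=\mathbf 1_{\Omega_a}\log(T/(m+1))$ gives
$$\langle\mathbb P(\Omega_a)\rangle\le\frac{2\kappa+\log2}{\log(T/(m+1))}\to0 .$$
So a low time in the second half of $[a,a+2s)$ comes with a wait in one of the two halves, except with vanishing average probability. Hence
$$\lim\Big\langle\mathbb P\big(\min_{[a,a+s)}Q<0\big)\Big\rangle\ge\beta/2.\tag{14}$$

**4) A Poisson estimate.** Choose a power of two $y$ with $L=y^2\in(\tau/8,\tau/2]$. Let $f$ and $F$ be the Poisson mass and distribution functions with mean $\nu L$. For all integers $j$ and $z\ge1$,
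$$f(j)\le\frac Cy\Big(zF(j)+e^{-z^2/2}F(j+2zy)\Big).\tag{15}$$
This is trivial if $j<0$ or $y<6z$. Otherwise there are two cases.

- If $j\le\nu y^2-2zy$, then $f(j)/f(j+i)\le(1-z/(\nu y))^{zy}\le e^{-z^2/2}$ for $zy<i\le2zy$.
- If $j>\nu y^2-2zy$, then $f(j-i)/f(j)\ge(1-3z/y)^{y/z}\ge e^{-6}$ for $0\le i\le y/z$.

Summing over $i$ gives (15) in each case.

**5) Waits cannot all be small.** Put $z=\lceil2\sqrt{\log(1+\ell)}\,\rceil$, so that eventually $2zy\le m$. Cut $[a,a+s)$ into rounds of length $L$. By (11) with $t_0=1$, a wait in round 0 or in the incomplete last round has average probability $O(\tau^2/T^2)=o(1)$. We therefore consider only complete rounds $k\ge1$.

Define
$$q(t)=Q(a)+S(t)-S(a)-R(t)+R(a).$$
Then $q\ge Q$, with equality until the kitchen idles. Let $\underline q_k$ be the minimum of $q$ over round $k$. Let $E_k$ be the event that $[a,a+(k-1)L)$ contains no waiting or idling. Let $N_d$ count the rounds for which $E_k$ holds and $\underline q_k<d$.

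Because $2L\le\tau$, all rider arrivals through round $k$ are already fixed when round $k-1$ starts. Thus, under the true law $\mathbb P$, we can write $\underline q_k=\xi-n_k-1$ as in (7), with $\xi$ independent of $(n_k,E_k)$. By (15), for every $r>0$,
$$\sum_k\mathbb P\big(E_k,\ -r\le\underline q_k<0\big)\le\frac{Cr}y\Big(z\,\mathbb EN_0+e^{-z^2/2}\,\mathbb EN_{2zy}\Big).\tag{16}$$

Both counts vanish unless $\rho_a<a+s$, and $N_0\le2$. To bound $N_{2zy}$, let $\alpha$ be the end of the round containing $\rho_a$, capped at $a+s$. No earlier round is counted.

Decouple the messages after $\alpha$. On $E_k$, Lemma 1(ii) shows that riders follow the fixed schedule through round $k$. Hence $N_{2zy}-2$ is at most the count $N(L,2zy)$ of Lemma 3 for that schedule, started at $\alpha$. Lemma 1(i) with $\Xi=c(N_{2zy}-2)/z^2$ now yields
$$\mathbb EN_{2zy}\le Cz^2\Big(\mathbb P(\rho_a<a+s)+\mathbb E\,\mathcal I(\rho_a,a+s]\Big).$$

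By Lemma 4, the limiting average of the right side is at most $Cz^2\ell\beta$. Our choice of $z$ gives $z\ell e^{-z^2/2}\le C$. So the average of (16) is eventually at most $C_2rz\beta/y$, with $C_2$ universal. Take $r=y/(4C_2z)$, which makes this $\beta/4$.

Suppose the block has no idling and its first wait falls in round $k$. Then $E_k$ holds and $\underline q_k<0$. Comparing (16) with (14), we find that $Q<-r$ somewhere in the block with average probability at least $\beta/4-o(1)$. By (12) and Lemma 4, eventually
$$T^2T_r\ge c\beta r^2\ge\frac{c\,\eta\,\tau}{\ell\log(1+\ell)} .$$
The subsequence was arbitrary, so the theorem follows. ∎

### G. Proof of Theorem 4

The lower bounds are Theorem 3. For the upper bounds, fix $\delta\in(0,1]$ and put
$$z^2=\frac{\log\ell}{2C_0},\qquad w=(1+\delta)\frac{\kappa\eta}{2\ell}.$$
As $\eta\downarrow0$ we have $\log(1/w)\sim\ell$. So for $\eta\le\eta_0(\delta)$ we have $z\ge1$, $w<w_0$ and
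$$w\big(2\log(1/w)-\sqrt\ell\,\big)>\kappa\eta .$$
By Theorem 2(ii), Algorithm 2 is then eventually feasible, and
$$T^2W^*\le(1+\delta+o(1))\,\frac{\kappa\eta}{2\ell}\,\max\Big(1,\frac{2C_0\tau}{\log\ell}\Big).$$
With $\delta=1$, this proves the upper bound for $\eta\le\eta_0(1)$. Theorem 1 covers the remaining values of $\eta$.

If $\tau$ is bounded, the maximum equals 1 for all small $\eta$. Since $\delta$ is arbitrary, this matches the first bound of Theorem 3 and gives the leading term $\kappa\eta/(2\ell)$. ∎
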